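# EFFICIENT WINDOWS FOR ESTIMATING THE RECIPROCAL OF THE DENSITY QUANTILE FUNCTION AT A POINT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Babu (1986) introduced a class of quantile density estimators, indexed by a window, for distributions that have finite variance and are $k$ times continuously differentiable, with positive density, near the quantile. We ask what must be known about the distribution in order to choose a non-random window of asymptotically least mean square error. For every $k\ge2$, the answer is exactly the first $k$ derivatives of the quantile function, up to a common factor. The window $\log n$, originally proposed as efficient, has efficiency less than one and of order $k^{-1/2}$. The proof uses an irreducibility theorem that settles, for all $k$, a hypothesis Babu checked for $k\le6$. A statistic asymptotically equivalent to the efficient member of the class exists only when $k=2$. On the other hand, any estimator with a limit law and bounded normalized risk at each distribution can be improved by any prescribed factor, using a data-driven window. All limits are taken at a fixed distribution.

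*AMS Subject Classification:* 62G05, 62G20, 11R09, 33C45.

*Keywords:* quantile density function, window selection, asymptotic efficiency, Laguerre polynomials, irreducibility, order statistics.

## 1. Introduction

The best amount of smoothing usually depends on the unknown distribution. Krieger and Pickands (1981) handle this for densities by a two stage procedure. For the quantile density $1/f(F^{-1}(p))$, the kernel estimators studied by Falk (1986) and Jones (1992) and the local polynomial estimators of Jacobsen and Neumeyer (2026) have optimal bandwidths involving one ratio of derivatives of $F^{-1}$. See also Prendergast and Staudte (2016).

Babu (1986) proceeded differently. His smoothing parameter, the window, truncates a weight function instead of dilating it. His Theorem 2 states that, when the window is $\log n$, no other window does asymptotically better, so that efficiency needs no knowledge of $F$. The theorem assumes that certain derivatives of $F^{-1}$ do not all vanish. It also assumes a hypothesis $(H_k)$ on the tail moments of the weight function, which he verified for $k\le6$.

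We ask which windows are efficient, and how much they reveal about $F$. It turns out that efficient windows converge to a finite algebraic number, and that the way they approach it determines all of the first $k$ derivatives of $F^{-1}$ at $p$, up to scale. To prove this we establish $(H_k)$ for every $k$.

It follows that Babu's lower bound, which is correct for each fixed window, does not hold uniformly as he stated it. No other weight function satisfying his moment conditions and a mild decay condition restores it. His conclusion does survive in another form: for $k\ge3$, the window $\log n$ is best among non-random windows that attain the rate at every $F$. Our last two theorems concern windows chosen from the data.

Several of the ideas have precedents. Bandwidths that cancel the bias of a density estimator were studied by Hazelton (1998) and Sain and Scott (2002). Devroye and Lugosi (2000) showed that the best variable bandwidth cannot be matched from the data in $L_1$. Brown, Low and Zhao (1997) showed that, under fixed-distribution asymptotics, the usual benchmarks can be beaten at every parameter point. Our Theorem 5 takes as its benchmark an arbitrary estimator with limit laws and bounded risk, whose asymptotic risk may be as small as we please, or zero, at some distributions.

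Our irreducibility proof follows the methods of Schur (1929), Coleman (1987) and Filaseta (1996) for polynomials $\sum_{i\le m}a_ix^i/i!$ with $|a_0|=1$. Filaseta's theorem requires $0<|a_m|<m$, whereas here $|a_m|=m(m-2)$.

## 2. Preliminaries

Fix $0<p<1$ and an integer $k\ge2$, and put $\delta=1/(2k-1)$, $\beta=(k-1)\delta$. Let $\mathcal F$ be the class of distribution functions $F$ with finite second moment that are $k$ times continuously differentiable near $F^{-1}(p)$ and have $f(F^{-1}(p))>0$, where $f=F'$. Write

$$b_j=(F^{-1})^{(j)}(p)/j!,\qquad c_j=b_j/b_1,\qquad 1\le j\le k.$$

The quantity to be estimated is $b_1=1/f(F^{-1}(p))$.

A *weight function* is a continuous $h$ on $[0,\infty)$ with $h(y)=O(y^{-k-2})$ as $y\to\infty$ and

$$\int_0^\infty yh(y)\,dy=1,\qquad \int_0^\infty y^jh(y)\,dy=0\quad(2\le j\le k).\tag{1}$$

*Babu's weight* is the one for which $\int_0^\infty h=1$ and $e^yh(y)$ is a polynomial of degree at most $k$. It is unique because the matrix $((i+j)!)$ is positive definite. For $0\le x\le\infty$ and $0\le j\le k$ put

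$$f_j(x)=\int_x^\infty y^jh(y)\,dy,$$

$$\sigma^2(x)=\int_0^x\!\!\int_0^x h(u)h(v)\min(u,v)\,du\,dv=\int_0^x(f_0(w)-f_0(x))^2\,dw,$$

and $\sigma^2=\sigma^2(\infty)$. These functions are continuous on $[0,\infty]$.

For Babu's weight, $(H_k)$ is the assertion that no positive root of $f_1$ is a root of any of $f_2,\dots,f_{k-1}$. The Lemma at the end of the paper shows that, for this weight, $f_1$ has $k-1$ positive roots, all simple. We call the least of them $\xi$.

Let $F_n$ be the empirical distribution function of a sample $X_1,\dots,X_n$ from $F$. For a window $x\in I_n=[0,(1-p)n^\delta]$, the estimator is

$$D(x,n)=n^\delta\int_0^x\big(F_n^{-1}(p+vn^{-\delta})-F_n^{-1}(p)\big)h(v)\,dv.$$

For a statistic $T$ write $\Delta_n(T)=n^\beta(T/b_1-1)$, and put

$$R_n(x,F)=E\,\Delta_n(D(x,n))^2.$$

Non-random windows $x_n\in I_n$ are *efficient at $F$* if $R_n(x_n,F)/\inf_{x\in I_n}R_n(x,F)\to1$. We use $\ll$ in the sense of $O(\cdot)$, and $\|\cdot\|$ for the $L_2$ norm of a random variable.

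## 3. Results

The first theorem describes all efficient windows.

**Theorem 1.** *Let $h$ be Babu's weight and $k\ge2$.*

(i) *For every $F\in\mathcal F$,*

$$\lim_n\inf_{x\in I_n}R_n(x,F)=\sigma^2(\xi)<\sigma^2=\lim_nR_n(\log n,F).$$

*The ratio $\sigma^2(\xi)/\sigma^2$ lies between two positive absolute constants times $k^{-1/2}$.*

(ii) *There is a bijection $(c_2,\dots,c_k)\mapsto(\gamma_1,\dots,\gamma_{k-1})$ of $\mathbb R^{k-1}$, of the form*

$$\gamma_i=\frac{f_{i+1}(\xi)}{\xi h(\xi)}\,c_{i+1}+(\text{a polynomial in }c_2,\dots,c_i),\tag{2}$$

*such that $x_n$ is efficient at $F\in\mathcal F$ if and only if $x_n=x_n^*(F)+o(n^{-\beta})$, where*

$$x_n^*(F)=\xi+\sum_{i=1}^{k-1}\gamma_in^{-i\delta}.$$

*Hence two members of $\mathcal F$ share an efficient sequence if and only if they have the same $c_2,\dots,c_k$.*

(iii) *Let $k\ge3$ and let $x_n$ be non-random. Suppose that $R_n(x_n,\cdot)$ is bounded at two members of $\mathcal F$ that differ in one of $c_2,\dots,c_{k-1}$. Then $x_n\to\infty$, and $\liminf R_n(x_n,F)\ge\sigma^2$ for every $F\in\mathcal F$.*

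**Remark.** For $k=2$ one finds $\xi\approx2.27$, $\sigma^2(\xi)\approx0.65$ and $\sigma^2=13/16$. For $k=3$ the values are $\xi\approx1.55$, $\sigma^2(\xi)\approx0.83$ and $\sigma^2=21/16$. The proof of Babu's Theorem 2 uses a lower bound on the bias that holds at each fixed $x$ but not uniformly, since the bias changes sign near each root of $f_1$.

Parts (ii) and (iii) depend on the following arithmetic fact.

**Theorem 2.** *For Babu's weight and every $k\ge2$, the polynomial $Q(x)=e^xf_1(x)$, of degree $k+1$, is irreducible over the rationals and has Galois group $S_{k+1}$. No positive root of $f_1$ is a root of any of $f_2,\dots,f_k$. In particular $(H_k)$ holds for all $k$.*

The gain from truncation is not special to Babu's weight.

**Theorem 3.** *For every weight function there is $\zeta\in(0,\infty)$ such that, for all $F\in\mathcal F$,*

$$\limsup_n\inf_{x\in I_n}R_n(x,F)\le\sigma^2(\zeta)<\sigma^2=\lim_nR_n((1-p)n^\delta,F).$$

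Next we ask whether a two stage procedure can reproduce the efficient estimator.

**Theorem 4.** *Let $h$ be Babu's weight. Statistics $T_n$ satisfying*

$$T_n-D(x_n^*(F),n)=o_p(n^{-\beta})\quad\text{for every }F\in\mathcal F$$

*exist if and only if $k=2$. In that case one can take $T_n=D(\hat x_n,n)$ with an estimated window $\hat x_n$.*

Random windows need not imitate $x_n^*(F)$, however. Once they are allowed, even the best estimator of the following kind can be improved.

**Theorem 5.** *Let $h$ be any weight function. Let $T_n$ be any estimators such that, for each $F\in\mathcal F$, $\Delta_n(T_n)$ converges in law and $\limsup E\Delta_n(T_n)^2<\infty$. Let $\tau(F)$ be the second moment of the limit law. Then $\tau$ is not identically zero, and for every $\varepsilon>0$ there are statistics $\hat x_n\in I_n$ with*

$$\limsup_nE\,\Delta_n(D(\hat x_n,n))^2\le\varepsilon\,\tau(F)\quad\text{for all }F\in\mathcal F.$$

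**Remark.** No uniformity in $F$ is asserted, so Theorem 5 does not conflict with minimax lower bounds.

For the proofs we take $X_i=F^{-1}(U_i)$, where the $U_i$ are independent uniform variables with empirical distribution function $V_n$. We need four preliminary facts. In P1–P3, $h$ is any weight function.

**P1.** Put

$$A(u)=V_n^{-1}(p+u)-V_n^{-1}(p)-u,\qquad W_n(v)=n^{k\delta}A(vn^{-\delta}),\qquad Z_n(x)=\int_0^xW_n(v)h(v)\,dv.$$

The variable $A(u)+u$ is a sum of $i=nu+O(1)$ consecutive uniform spacings. Such a sum has mean $i/(n+1)$ and fourth central moment $O(i^2n^{-4})$. Two nested sums of lengths $i\le j$ have covariance $i(n+1-j)/\{(n+1)^2(n+2)\}$. Since $2k\delta=1+\delta$, we get, uniformly for $v,v'\in I_n$,

$$EW_n(v)\ll n^{-\beta},\qquad EW_n(v)^4\ll(1+v)^2,$$

$$EW_n(v)W_n(v')=\min(v,v')-vv'n^{-\delta}+O(n^{-2\beta}).$$

Hence, uniformly in $x\in I_n$,

$$EZ_n(x)=o(1),\qquad EZ_n(x)^2=\sigma^2(x)+o(1),\qquad EZ_n(x)^4\ll1.$$

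For fixed $x_0$ we also have $E\sup_{|x-x_0|\le t}|Z_n(x)-Z_n(x_0)|\ll t$.

**P2.** The following is a form of Babu's Theorem 1. We prove it because we need general weights and random windows. Put

$$B_n(x)=\sum_{j=1}^kc_jn^{(k-j)\delta}f_j(x).$$

Then

$$\Delta_n(D(x,n))=Z_n(x)-B_n(x)+\rho_n(x),\qquad \Big\|\sup_{x\in I_n}|\rho_n(x)|\Big\|\to0.\tag{3}$$

By (1), the identity holds with $\rho_n(x)=b_1^{-1}n^{k\delta}\int_0^xr_n(vn^{-\delta})h(v)\,dv$, where

$$r_n(u)=F_n^{-1}(p+u)-F_n^{-1}(p)-\sum_{j=1}^kb_ju^j-b_1A(u).$$

Choose $\eta>0$ so that $F^{-1}$ is $C^k$ on $[p-2\eta,p+2\eta]\subset(0,1)$. For $p\le t\le p+\eta$ and $0<s<1$,

$$F^{-1}(s)-F^{-1}(t)-(F^{-1})'(t)(s-t)\ll(s-t)^2+|F^{-1}(s)|\,\mathbf 1(|s-t|>\eta).$$

Take $s=V_n^{-1}(t)$. Then $E(s-t)^4\ll n^{-2}$, and the beta density of $s$ is uniformly exponentially small on $|s-t|>\eta$. As $EX_1^2<\infty$, the right side has norm $O(n^{-1})$. Therefore

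$$\|r_n(u)\|\ll un^{-1/2}+n^{-1}+u^k\omega(u),\qquad 0\le u\le\eta,$$

where $\omega$ is bounded and $\omega(0+)=0$.

By Minkowski's inequality and dominated convergence, the range $v\le\eta n^\delta$ contributes $o(1)$ to the norm in (3). On the remaining range $h(v)\ll n^{-(k+2)\delta}$. Its contribution to $\sup|\rho_n|$ is thus

$$\ll n^{-\delta}\Big(1+|F_n^{-1}(p)|+n^{-1}\sum|X_i|\Big),$$

which also tends to zero in norm. This proves (3).

Combining (3) with P1 gives, uniformly in $x\in I_n$,

$$R_n(x,F)=\sigma^2(x)+(B_n(x)+o(1))^2+o(1).\tag{4}$$

Note that $n^{-\beta}B_n\to f_1$ uniformly. Also $f_j(x)\ll x^{j-k-1}$, so $B_n((1-p)n^\delta)\to0$ and

$$R_n((1-p)n^\delta,F)\to\sigma^2.\tag{5}$$

**P3.** Put

$$G(x)=\int_x^\infty(y-x)h(y)\,dy=f_1(x)-xf_0(x),\qquad \Phi(x)=-G(x)/x.$$

Then $G'=-f_0$ and $\Phi'(x)=f_1(x)/x^2$. So the positive roots of $f_1$ are the critical points of $\Phi$, and $\Phi=f_0$ at these points.

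If $z$ is such a root, then $\int_0^z(f_0(w)-f_0(z))\,dw=\int_0^zyh(y)\,dy=1$. The Cauchy–Schwarz inequality gives $\sigma^2(z)\ge1/z$. Moreover, for $z<x\le\infty$ and $a=f_0(z)-f_0(x)$,

$$\sigma^2(x)\ge\int_0^z(f_0(w)-f_0(z)+a)^2\,dw=\sigma^2(z)+2a+za^2.\tag{6}$$

**P4.** Let $d_1,\dots,d_k$ be constants with $d_j\ne0$ for some $j\le k-1$, and put

$$\theta_n(F)=\sum_{i=1}^kd_ib_in^{(k-i)\delta}.$$

Then no statistics $Y_n$ satisfy $Y_n-\theta_n(F)=o_p(1)$ for all $F\in\mathcal F$.

The proof combines Baire's theorem with Le Cam's contiguity argument. Suppose such $Y_n$ exist. The positive densities $g\in C^{k-1}[0,1]$ with $\int_0^pg=p$ define members of $\mathcal F$. In the $C^{k-1}$ norm they form an open subset of a closed affine subspace, and hence a Baire space. This space is covered by the sets

$$\mathcal E_N=\{g:\ P_g(|Y_n-\theta_n(g)|>1)\le\tfrac12\ \text{ for all }n\ge N\}.$$

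Each $\mathcal E_N$ is closed, by Fatou's lemma and the continuity of $\theta_n$. So some $\mathcal E_N$ contains a ball, with centre $g$, say.

Take a smooth, compactly supported $\phi$ that equals $t^{j-1}$ near $t=0$ and integrates to zero over each half-line. Put

$$g_n(y)=g(y)+aw^{k-1}\phi((y-p)/w),\qquad w=Kn^{-\delta}.$$

We can fix $a>0$, independently of $K$, so that $g_n$ lies in the ball for all large $n$.

The $p$th quantile is still $p$. Among the Taylor coefficients of the distribution function at $p$, only the $j$th changes, by $aw^{k-j}/j$. By series inversion, $b_i$ is unchanged for $i<j$ and changes by $O(w^{k-j})$ for $i>j$, while $b_j$ changes by $-(b_1^{j+1}+o(1))aw^{k-j}/j$. Thus

$$\theta_n(g_n)-\theta_n(g)\to-d_jb_1^{j+1}aK^{k-j}/j.$$

Since $j<k$, we can fix $K$ so that this limit exceeds 2 in absolute value.

Now $\int g_n^2/g=1+O(w^{2k-1})=1+O(1/n)$. The Cauchy–Schwarz inequality therefore gives $P_{g_n}(\cdot)\ll P_g(\cdot)^{1/2}$ for samples of size $n$. Hence $P_{g_n}(|Y_n-\theta_n(g)|\le1)\to1$, which contradicts $g_n\in\mathcal E_N$.

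**Proof of Theorem 1.** We have $B_n(\log n)\ll n^{\beta-1}(\log n)^{2k}$, so $R_n(\log n,F)\to\sigma^2$ by (4).

Let $x_n$ be any non-random windows. Consider a subsequence along which $R_n(x_n,F)$ is bounded and $x_n\to x\in[0,\infty]$. By (4), either $x=\infty$ or $x$ is a positive root of $f_1$, and the lower limit of the risk along the subsequence is at least $\sigma^2(x)$. By part (c) of the Lemma, $\liminf R_n(x_n,F)\ge\sigma^2(\xi)$, and $R_n(x_n,F)\to\sigma^2(\xi)$ holds if and only if

$$x_n\to\xi\quad\text{and}\quad B_n(x_n)\to0.\tag{7}$$

The root $\xi$ is simple, so $f_1'(\xi)=-\xi h(\xi)\ne0$. The equation $f_1(\chi)+\sum_{j=2}^kt_jf_j(\chi)=0$ therefore has an analytic solution $\chi(t_2,\dots,t_k)$ near the origin, with

$$\chi(0)=\xi,\qquad \frac{\partial\chi}{\partial t_j}(0)=\frac{f_j(\xi)}{\xi h(\xi)}.$$

Substitute $t_j=c_jn^{-(j-1)\delta}$ and expand in powers of $n^{-\delta}$. This gives a root $x_n^*(F)+O(n^{-k\delta})$ of $B_n$, with coefficients of the form (2). The system (2) is triangular, and its diagonal is non-zero by Theorem 2, so it defines a bijection.

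By the mean value theorem, whenever $x_n\to\xi$,

$$B_n(x_n)=(f_1'(\xi)+o(1))\,n^\beta(x_n-x_n^*(F))+o(1).\tag{8}$$

So (7) is equivalent to $x_n=x_n^*(F)+o(n^{-\beta})$. Together with parts (c) and (d) of the Lemma, this proves (i) and (ii).

For (iii), suppose that a subsequence of $x_n$ has a finite limit $x$. Then $f_1(x)=0$. Let $j\le k-1$ be the least index at which the two distributions have different ratios $c_j\ne\tilde c_j$. Along the subsequence, their values of $B_n(x_n)$ differ by

$$n^{(k-j)\delta}\{(c_j-\tilde c_j)f_j(x)+o(1)\}.$$

This is unbounded by Theorem 2, contrary to (4). Hence $x_n\to\infty$, and (4) gives the lower bound. ∎

**Proof of Theorem 2.** By part (a) of the Lemma,

$$Q(x)=\sum_{i=0}^{k+1}a_i\frac{(-x)^i}{i!},$$

where the $a_i$ are integers, $a_0=1$, $a_k=(k-1)^2(k+1)-k$ and $a_{k+1}=k^2-1$. So $k!\,Q=\sum q_ix^i$ has integer coefficients, with $q_0=k!$, $q_k=\pm a_k$ and $q_{k+1}=\pm(k-1)$. The integer $a_k$ is prime to both $k-1$ and $k$. In particular $k!\,Q$ is primitive.

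For a prime $\ell$, let $\nu$ be an extension of the $\ell$-adic valuation to the splitting field, with $\nu(\ell)=1$. Recall that $\nu(i!)\le(i-1)/(\ell-1)$ for $i\ge1$. Every root $\alpha$ of $Q$ satisfies

$$\nu(\alpha)<1/(\ell-1),\tag{9}$$

since otherwise every term of $Q(\alpha)$ except the constant 1 would have positive valuation.

Suppose that $k!\,Q=Q_1Q_2$, where $Q_1,Q_2$ are primitive integer polynomials and $1\le d=\deg Q_1\le(k+1)/2$.

*Case 1: $d=1$.* By (9) and part (b) of the Lemma, the rational root is $1/m$ for a positive integer $m$, and $m$ divides $k-1$. Let $L_j$ be the $j$th Laguerre polynomial. The numbers $N_j=j!\,m^jL_j(1/m)$ are integers, and $N_k\equiv(-1)^k\pmod k$. The second expression for $Q$ in (10) below gives

$$2k^2mN_{k-1}=\big(2k-1+(k-1)/m\big)N_k.$$

So $k^2$ divides a positive integer not exceeding $3k-2$. This forces $k=2$ and $m=1$. But then $Q(1)=2$, a contradiction.

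*Case 2: $d\ge2$, and a prime $\ell>d$ divides some $s\in\{k-d+2,\dots,k\}$.* Then $\ell$ divides $q_i$ for all $i<s$. Since $Q_2$ is non-zero modulo $\ell$ and has degree less than $s$, it follows that $\ell$ divides $Q_1(0)$. As $Q_1$ is primitive, Gauss's lemma and (9) give

$$1\le\nu(Q_1(0))=\sum_{Q_1(\alpha)=0}\max(\nu(\alpha),0)<\frac d{\ell-1}\le1,$$

which is impossible.

*Case 3: $d\ge2$, and there is no such prime.* Hanson (1973) proved that a product of $r$ consecutive integers greater than $r$ has a prime factor greater than $3r/2$, except for $3\cdot4$, $8\cdot9$ and $6\cdot7\cdot8\cdot9\cdot10$. If $d\ge3$, apply this with $r=d-1$. Since $3r/2\ge d$ and $k\ge2d-1$, the only possibility left is $(k,d)=(9,3)$. If $d=2$, then $k$ is a power of 2.

In either event $k$ is a power of a prime $\ell$. Then $t=\nu(q_0)=(k-1)/(\ell-1)$ is prime to $k$. Also $\nu(q_k)=0$, and

$$\nu(q_i)\ge\frac{k-i}{\ell-1}\ge t\Big(1-\frac ik\Big),\qquad1\le i\le k.$$

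The Newton polygon thus has an edge from $(0,t)$ to $(k,0)$. Some root has valuation $t/k$, and hence degree at least $k$. This is impossible, because both factors have degree at most $k-1$.

So $Q$ is irreducible, and its Galois group is transitive. By part (b) of the Lemma, complex conjugation acts as a transposition. By Bertrand's postulate there is a prime $\ell$ with $(k+1)/2<\ell\le k$. For this prime, $\nu(q_0)=1$, $\ell$ divides $q_i$ for $i<\ell$, and $a_\ell\equiv1\pmod\ell$ by (11) below. Some root therefore has valuation $1/\ell$. So $\ell$ divides the order of the group, which must then contain an $\ell$-cycle. A transitive group containing a transposition and a cycle of prime length greater than half the degree is the symmetric group.

Finally let $2\le j\le k$. By (1), $f_j(x)=-\int_0^xy^jh(y)\,dy$. Hence $e^xf_j(x)$, a non-zero rational polynomial of degree at most $k+j$, is divisible by $x^{j+1}$. Its positive roots have degree at most $k-1$ over the rationals, so none is a root of $Q$. ∎

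**Proof of Theorem 3.** We have $G(0)=1$ and $\int_0^\infty G=\frac12\int_0^\infty y^2h(y)\,dy=0$. So $\Phi$ is positive somewhere, while $\Phi(0+)=-\infty$ and $\Phi(\infty)=0$. Thus $\Phi$ has a positive maximum. Let $[\zeta,\zeta']$ be a component of the set where it is attained. Then $f_1(\zeta)=0$ and $f_0(\zeta)>0$, so (6) with $x=\infty$ gives $\sigma^2(\zeta)<\sigma^2$.

If $\zeta<\zeta'$, then $f_1$, and hence $h$, vanishes on $[\zeta,\zeta']$. So $\sigma^2(\cdot)$ is constant on this interval in any case. By the mean value theorem, $f_1$ takes positive values arbitrarily close to the left of $\zeta$ and negative values arbitrarily close to the right of $\zeta'$. Since $n^{-\beta}B_n\to f_1$, there are roots $x_n$ of $B_n$ whose distance from $[\zeta,\zeta']$ tends to zero. Now (4) gives $R_n(x_n,F)\to\sigma^2(\zeta)$, and (5) completes the proof. ∎

**Proof of Theorem 4.** By P1 and (3), any windows $x_n$ tending to $\xi$ in probability satisfy

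$$\Delta_n(D(x_n,n))=Z_n(\xi)-B_n(x_n)+o_p(1).$$

In particular,

$$n^\beta\{D(x_n^*(F),n)-D(\xi,n)\}=\sum_{j=2}^kf_j(\xi)b_jn^{(k-j)\delta}+o_p(1).$$

Let $k\ge3$. Since $f_2(\xi)\ne0$, the existence of $T_n$ would contradict P4 with $Y_n=n^\beta(T_n-D(\xi,n))$.

If $k=2$, then $\beta=\delta$. First and second difference quotients of $F_n^{-1}$ at $p$, with step $n^{-1/8}$, are consistent for $b_1$ and $2b_2$. They yield a consistent estimator $\hat\gamma_1$ of $\gamma_1$. Let $\hat x_n$ be the point of $I_n$ nearest to $\xi+\hat\gamma_1n^{-\delta}$. By (8), $B_n(\hat x_n)=o_p(1)$, so $D(\hat x_n,n)$ has the required property. ∎

**Proof of Theorem 5.** P4 with $\theta_n=n^\beta b_1$ shows that $\tau\not\equiv0$. For the second assertion it suffices to obtain the bound $C\varepsilon\tau(F)$, with $C$ depending only on $h$.

*Step 1.* We use the median-of-blocks device of Nemirovsky and Yudin (1983). Let $M_n$ be the median of the values of $T_{\lfloor n/3\rfloor}$ on three disjoint blocks. The median of $y_1,y_2,y_3$ has fourth power at most $\sum_{i<j}y_i^2y_j^2$. So $\limsup E\Delta_n(M_n)^4<\infty$, and $\Delta_n(M_n)$ converges in law to a variable $Y$ with

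$$EY^4\le3^{1+4\beta}\tau^2\le27\tau^2.$$

Replacing $T_n$ by $M_n$ multiplies $\tau$ by at most $\sqrt{27}$. We may therefore assume that $\limsup E\Delta_n(T_n)^4<\infty$. From now on $\tau$, $M_n$ and $Y$ refer to this new $T_n$.

*Step 2.* Let $N=\lfloor\sqrt n\rfloor$, and let $T_N^{(1)},\dots,T_N^{(N)}$ be computed from disjoint blocks of size $N$. Put

$$s_n^2=N^{2\beta-1}\sum_{i=1}^N(T_N^{(i)}-T_n)^2.$$

The fourth moment bound gives $N^{-1}\sum_i\Delta_N(T_N^{(i)})^2\to\tau$ in $L_2$. Also $N^\beta(T_n-b_1)\to0$ in $L_2$. By the triangle inequality, $s_n\to b_1\sqrt\tau$ in $L_2$.

*Step 3.* For a positive integer $m$, let $D_m$ be the estimator with weight function $m^{-2}h(y/m)$ and window $(1-p)n^\delta$. By (5), $E\Delta_n(D_m)^2\to\sigma^2/m$. Put $\hat m=1+\lfloor T_n^2/(\varepsilon s_n^2)\rfloor$, or $\hat m=1$ if $s_n=0$. Let $T_n'$ be the point nearest to $D_{\hat m}$ in the interval with centre $M_n$ and half-length $\varepsilon^{-1/2}n^{-\beta}s_n$.

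Write $\kappa_n=\varepsilon^{-1/2}s_n/b_1$. Then

$$|\Delta_n(T_n')|\le|\Delta_n(M_n)|+\kappa_n,$$

$$|\Delta_n(T_n')|\le\max\{|\Delta_n(D_{\hat m})|,\ (|\Delta_n(M_n)|-\kappa_n)_+\}.$$

By the first bound, $\Delta_n(T_n')^2$ is uniformly integrable for large $n$, and its mean tends to zero if $\tau=0$. If $\tau>0$, then with probability tending to one $\hat m$ is one of two fixed integers, both at least $1/(\varepsilon\tau)$. The second bound and uniform integrability then give

$$\limsup E\Delta_n(T_n')^2\le2\sigma^2\varepsilon\tau+E\big(|Y|-\sqrt{\tau/\varepsilon}\big)_+^2\le2\sigma^2\varepsilon\tau+\frac\varepsilon\tau EY^4\le(2\sigma^2+27)\varepsilon\tau.$$

*Step 4.* Let $\hat x_n$ be the least $x\in I_n$ that minimizes $|D(x,n)-T_n'|$. The range of $D(\cdot,n)$ is a compact interval, so

$$|\Delta_n(D(\hat x_n,n))|\le\max\Big\{|\Delta_n(T_n')|,\ \min_x|\Delta_n(D(x,n))|\Big\}.$$

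By the proof of Theorem 3 there is $x_0$ with $f_1(x_0)<0$, so that $B_n(x_0)\to-\infty$. Since $D(0,n)=0<b_1$, the minimum above is at most the negative part of $\Delta_n(D(x_0,n))$. By (3), for large $n$ this is at most

$$(|Z_n(x_0)|-|B_n(x_0)|)_++|\rho_n(x_0)|,$$

which tends to zero in $L_2$ by P1 and P2. ∎

It remains to establish the properties of Babu's weight used above. Write $L_j(x)=\sum_i\binom ji(-x)^i/i!$ and $L=L_k$. We use the following standard facts (Szegő, 1975, Chapters 3 and 5). The $L_j$ are orthogonal for the weight $e^{-x}$, the zeros $\lambda_1<\dots<\lambda_k$ of $L$ are positive and simple, and

$$xL'=k(L_k-L_{k-1}),\qquad xL''=(x-1)L'-kL.$$

**Lemma.** *Let $h$ be Babu's weight, $k\ge2$ and $Q=e^xf_1$.*

(a) *We have*

$$Q=(1-(k-1)x)L-2xL'=2kL_{k-1}-(2k-1+(k-1)x)L_k=\sum_{i=0}^{k+1}a_i\frac{(-x)^i}{i!},\tag{10}$$

*where*

$$a_i=(i-1)^2\binom{k+1}i-\binom k{i-1}.\tag{11}$$

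(b) *$Q$ has exactly $k-1$ real roots. They are positive and simple, and the least of them, $\xi$, lies in $(\lambda_1,\lambda_2)$.*

(c) *If $x$ is any other real root, or $x=\infty$, then $\sigma^2(x)>\sigma^2(\xi)$.*

(d) *We have*

$$\sigma^2=1+(k^2-2k-1)\binom{2k}k2^{-2k-1},$$

*which is asymptotic to $k^{3/2}/(2\sqrt\pi)$, while $\sigma^2(\xi)/k$ is bounded away from $0$ and $\infty$.*

**Proof.** (a) Put $g=e^{-x}(L-xL')=e^{-x}(kL_{k-1}-(k-1)L_k)$. Then $g'=e^{-x}(L'+(k-1)L)$, so $g(0)=1$ and $g'(0)=-1$. Orthogonality gives $\int_0^\infty x^jg=0$ for $0\le j\le k-2$. Integrating by parts twice shows that $g''$ satisfies (1) and has integral 1. Hence $h=g''$ and $G=g$, so that

$$f_0=-e^{-x}(L'+(k-1)L),\qquad \Phi=e^{-x}(L'-L/x).$$

Now $f_1=G+xf_0$ gives (10), and comparing coefficients gives (11).

(b) We have $a_0=1$, $a_1=-1$, $a_2\ge1$ and $a_i>0$ for $3\le i\le k+1$. So $Q(-y)\ge1-y+y^2/2>0$ for $y\ge0$. Also $Q(\lambda_i)=-2\lambda_iL'(\lambda_i)\ne0$.

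Put $u=xL'/L$ and $\psi=Q/L=1-(k-1)x-2u$. The differential equation gives $xu'=xu-kx-u^2$. Therefore, at any positive zero of $\psi$,

$$x\psi'=kx+(k-1)x^2+2u^2>0.$$

Thus every positive zero of $\psi$ is a simple upward crossing. Now $\psi(0)=1$, $\psi(\lambda_i-)=+\infty$, $\psi(\lambda_i+)=-\infty$ and $\psi(\infty)=-\infty$. So there is exactly one zero in each interval $(\lambda_i,\lambda_{i+1})$, and there are no others.

(c) We use Sonin's method (Szegő, 1975, Chapter 7). The function $S=e^{-2x}(xL'^2+kL^2)$ satisfies

$$S'=-e^{-2x}(L'^2+2kL^2)<0.\tag{12}$$

By the Cauchy–Schwarz inequality,

$$\Phi(x)^2\le S(x)\Big(\frac1x+\frac1{kx^2}\Big),$$

with equality where $L'=-kL$. The right side is strictly decreasing.

Since $L'/L$ takes every real value on $(\lambda_1,\lambda_2)$, there is a point $z$ in this interval with $L'(z)=-kL(z)$. As $L(z)<0$, we have $\Phi(z)>0$, and so $\Phi(x)<\Phi(z)$ for all $x>z$. Moreover $\psi(z)=1+(k+1)z>0$, so $\xi<z$. By (b), $\Phi$ increases on $(0,\xi]$ and decreases on $[\xi,z]$.

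Hence $\xi$ is the unique maximum point of $\Phi$, and $\Phi(\xi)>0$. By P3, $f_0(\xi)>f_0(x)$ when $x$ is another root or $x=\infty$. Now (6) gives (c).

(d) Put $\mu=\int_0^\infty e^{-2x}L^2$. The generating function $\sum_jL_j(x)s^j=(1-s)^{-1}e^{-xs/(1-s)}$ gives

$$\sum_{i,j}s^it^j\int_0^\infty e^{-2x}L_iL_j\,dx=\frac1{2-s-t},$$

so $\mu=\binom{2k}k2^{-2k-1}$. Integration by parts gives $\int_0^\infty e^{-2x}LL'=\mu-\frac12$, and integrating (12) gives $\int_0^\infty e^{-2x}L'^2=k-2k\mu$. Substituting in $\sigma^2=\int_0^\infty f_0^2$ yields the stated formula, and Stirling's formula gives its asymptotic form.

Finally, $L_k(t/k)\to J_0(2\sqrt t)$ locally uniformly in the complex plane, where $J_0$ is the Bessel function (Szegő, 1975, Theorem 8.1.3). So $k\lambda_1$ and $k\lambda_2$ have finite positive limits, and $L$ and $L'/k$ are bounded on $[0,\lambda_2]$ uniformly in $k$. Thus $\xi$ is of exact order $1/k$, and $f_0\ll k$ on $[0,\xi]$. By P3,

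$$k\ll1/\xi\le\sigma^2(\xi)\ll k^2\xi\ll k.$$

This proves (d). ∎
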